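# EQUILIBRIUM PROGRAMMING: THE COST OF SADDLE FORMULATION

Claude

*Autonomous unpublished manuscript*

The cost of evaluating a concave-convex function that represents an antisymmetric equilibrium problem is determined, the choice of the function being left free. For small $\varepsilon$-Lipschitz perturbations of the identity operator in $\mathbb R^n$ and accuracy of order $\varepsilon^2$, it is $\exp(\Theta(n\varepsilon^4))$ operator values, up to polynomial factors. For strongly monotone polynomial operators of a sufficiently large fixed degree on a box, one value can be found to fixed accuracy in polynomial time if and only if $\mathrm P=\mathrm{NP}$. An economic interpretation is given.

## 1. INTRODUCTION

Antisymmetric equilibrium problems generalize saddle problems and are solved by similar methods. Antipin [1, Section 5] observed that every solution is a saddle point of a certain function $\Psi$, and asked whether $\Psi$ could serve for computing it. He rejected this route because $\Psi$ need not be concave in the first variable. By a theorem of Krauss [2], however, $\Psi$ can be replaced by a concave-convex function, usually in many ways. We ask whether *at least one* replacement is easy to evaluate.

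In general none is, even when the equilibrium itself is easy to find. We prove three results.

- For small $\varepsilon$-Lipschitz perturbations of the identity operator, a fixed replacement can be evaluated from polynomially many operator values exactly when $\varepsilon=O((\ln n/n)^{1/4})$. Above this threshold, our upper and lower bounds have the same order in the exponent (Theorem 1).
- For polynomial operators on a box, with degree, condition number, and accuracy fixed at suitable constants, finding one admissible value is NP-hard under Turing reductions (Theorem 2).
- For an explicit sequence of strongly monotone operators computable in polynomial time, no replacement is approximated by circuits of polynomial size, unless integer factoring has such circuits (Theorem 3).

Representations of monotone operators by saddle and convex functions are constructed in [2–5] by means of convex hulls, conjugation, and maximality arguments. Juditsky and Nemirovski [6] build conic representations for operators assembled from structured parts. Shugart and Altschuler [7] separate saddle problems from variational inequalities by their optimal convergence rates, which concerns the solution of these problems rather than the conversion of one into the other. We know of no earlier complexity lower bound that applies to all saddle representations. Borrowed techniques are credited where they are used.

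## 2. FORMULATION OF THE PROBLEM

Let $\Omega\subseteq\mathbb R^n$ be closed and convex. For a convex admissible set $D\subseteq\Omega$ and a price vector $p\in\mathbb R^n$, consider the problem

$$v^*\in\operatorname{Argmin}\{\Phi(v^*,w)-\langle p,w\rangle\mid w\in D\}.\tag{2.1}$$

The function $\Phi$ is convex and differentiable in $w$, and antisymmetric in the sense of [1]:

$$\Phi(w,w)-\Phi(w,v)-\Phi(v,w)+\Phi(v,v)\ge0\qquad\forall v,w\in\Omega.\tag{2.2}$$

We assume that the operator $F(v)=\nabla_w\Phi(v,v)$ is continuous, and put $\Psi(v,w)=\Phi(v,w)-\Phi(v,v)$. Convexity and (2.2) give

$$\langle F(v),w-v\rangle\le\Psi(v,w)\le-\Psi(w,v)\le\langle F(w),w-v\rangle,$$

so $F$ is monotone. Conversely, every monotone $F$ arises from the antisymmetric function $\Phi(v,w)=\langle F(v),w\rangle$. We therefore specify problems by their operators.

**Definition 1.** *A function $H:\Omega\times\Omega\to\mathbb R$ is a saddle function of $F$ if it is concave in $v$, convex in $w$, satisfies $H(v,w)=-H(w,v)$, and*

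$$\langle F(v),w-v\rangle\le H(v,w)\le\langle F(w),w-v\rangle\qquad\forall v,w\in\Omega.\tag{2.3}$$

If a concave-convex function $S$ satisfies only (2.3), then

$$H(v,w)=\tfrac12\bigl(S(v,w)-S(w,v)\bigr)\tag{2.4}$$

is a saddle function. This applies, in particular, to every concave-convex function lying between $\Psi(v,w)$ and $-\Psi(w,v)$.

Our problem is to compute $H(v,w)$, given $F$, $v$, and $w$, for a saddle function $H$ of our choice.

## 3. PROPERTIES OF SADDLE FUNCTIONS

The first two properties are known in substance [2, 3]. We include their short proofs.

**Property 1.** *A point $v^*\in D$ solves (2.1) if and only if $(v^*,v^*)$ is a saddle point of $H(v,w)-\langle p,w-v\rangle$ on $D\times D$.*

Indeed, (2.1) means that $\langle F(v^*)-p,w-v^*\rangle\ge0$ on $D$. The saddle condition means that $H(v^*,w)\ge\langle p,w-v^*\rangle$ on $D$. The first implies the second by the left inequality in (2.3). For the converse, use the right inequality and let $w$ tend to $v^*$ along a segment.

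**Property 2.** *If $\Omega$ is compact and $P$ is a convex compact set containing $F(\Omega)$, then a saddle function is given by (2.4) with*

$$S(v,w)=\max_{p\in P}\min_{u\in\Omega}\{\langle p,w-u\rangle+\langle F(u),u-v\rangle\}.\tag{3.1}$$

The inner minimum is affine in $w$ and jointly concave in $(p,v)$. Hence $S$ is concave-convex. The choices $p=F(v)$ and $u=w$ give the two inequalities (2.3).

The next property shows that saddle models with auxiliary variables also produce saddle functions. Note that $v$ solves (2.1) with $D=\Omega$ at the price $p=F(v)$.

**Property 3.** *Let $L(x,y)$ be continuous and convex-concave on a product of convex compact sets, and let $B,C$ be linear maps. Suppose that, for each $v\in\Omega$ and $p=F(v)$, the function $L(x,y)-\langle p,Bx-Cy\rangle$ has a saddle point with $Bx+Cy=v$. Then*

$$H(v,w)=\max_{Bx+Cy=v}\ \min_{Bx'+Cy'=w}\{L(x',y)-L(x,y')\}$$

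*is a saddle function of $F$.*

The inner minimum is concave in $(x,y)$, so $H$ is concave in $v$. The minimax theorem gives $H(v,w)=-H(w,v)$. At the stated saddle point, $L(x',y)-L(x,y')\ge\langle F(v),Bx'+Cy'-v\rangle$, which yields (2.3).

## 4. EXAMPLES

In the familiar cases a saddle function is explicit. If $F=\nabla f$, take $f(w)-f(v)$, a line integral of $F$. For a convex-concave problem, take the normalized function $L(x',y)-L(x,y')$. If $F$ is a monotone polynomial operator of degree at most two, take

$$H(v,w)=\langle F(v),h\rangle+\tfrac12\langle\nabla F(v)h,h\rangle,\qquad h=w-v.\tag{4.1}$$

By monotonicity, this function is convex in $w$ and satisfies the left inequality in (2.3). The identity $H(v,w)=-H(w,v)$ reads $\varphi(0)+\varphi'(0)/2=\varphi(1)-\varphi'(1)/2$ for $\varphi(s)=\langle F(v+sh),h\rangle$, and this holds for every quadratic $\varphi$. Formula (4.1) covers all the examples in [1, Section 4].

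We now construct an example in which one value of $H$ compares two global maxima. Fix $0<\gamma\le1$ and $\ell\ge1$, and put

$$\beta=\frac\gamma{30},\qquad K=\frac{\ell^2}{4\beta},\qquad\eta=\frac\gamma{6K}.$$

Let $q_i:\mathbb R^{k_i}\to[0,1]$, $i=1,2$, be even $\ell$-Lipschitz functions. For $s>0$ set

$$T_i(s,a)=K|a|^2/s+s\,q_i(a/s).$$

On the set of points $(t,a,b)\in[-1,1]\times\mathbb R^{k_1}\times\mathbb R^{k_2}$ define

$$F(t,a,b)=\begin{pmatrix}(2-\gamma+3\beta)t+T_1(1+\eta-t,a)-T_2(1+\eta+t,b)\\ (K+\beta)a\\ (K+\beta)b\end{pmatrix}.\tag{4.2}$$

Let $v^0=(-1,0,0)$ and $w^0=(1,0,0)$.

**Lemma 1.** (a) *If $\sup q_1+\sup q_2\le2-\gamma$, then $F$ is $\beta$-strongly monotone.*

(b) *If $q_1(\xi)=1$ and $|\xi|\le1$, then the points $u_\pm=(-1,\pm(2+\eta)\xi,0)$ satisfy $\langle F(u_\pm),w^0-u_\pm\rangle\ge\gamma$.*

(c) *If $q_2(\xi)=1$ and $|\xi|\le1$, then the points $u_\pm=(1,0,\pm(2+\eta)\xi)$ satisfy $\langle F(u_\pm),v^0-u_\pm\rangle\ge\gamma$.*

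**Proof.** Let $s\ge s'>0$, $a=s\xi$, and $a'=s'\xi'$. Then

$$|a-a'|^2-(s-s')(s|\xi|^2-s'|\xi'|^2)=ss'|\xi-\xi'|^2.$$

Moreover,

$$\begin{aligned}(s-s')\bigl(sq_i(\xi)-s'q_i(\xi')\bigr)&\le(s-s')^2\sup q_i+\ell(s-s')s'|\xi-\xi'|\\&\le(\sup q_i+\beta)(s-s')^2+Kss'|\xi-\xi'|^2.\end{aligned}$$

Combining these relations, we obtain

$$K|a-a'|^2-(s-s')\bigl(T_i(s,a)-T_i(s',a')\bigr)\ge-(\sup q_i+\beta)(s-s')^2.$$

This inequality is symmetric in the two points. Apply it with $i=1$, $s=1+\eta-t$, and with $i=2$, $s=1+\eta+t$. Adding the results and the remaining linear terms of (4.2) gives (a).

For (b), put $s=2+\eta\le3$. Since $q_2(0)\le1$, the first component of $F(u_\pm)$ is at least $\gamma-3\beta+Ks|\xi|^2$. Hence

$$\langle F(u_\pm),w^0-u_\pm\rangle\ge2\gamma-6\beta-(K\eta s+\beta s^2)|\xi|^2\ge2\gamma-15\beta-3K\eta=\gamma.$$

Part (c) is symmetric to (b). $\square$

Suppose that $\Omega$ contains $v^0$, $w^0$, and $u_\pm$. In case (b), $v^0$ is the midpoint of $u_\pm$. Concavity and (2.3) then give, for *every* saddle function,

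$$H(v^0,w^0)\ge\tfrac12\sum_\pm\langle F(u_\pm),w^0-u_\pm\rangle\ge\gamma.\tag{4.3}$$

In case (c), likewise, $H(v^0,w^0)\le-\gamma$.

## 5. A SAMPLING METHOD AND ITS OPTIMALITY

In this section $\Omega=\mathbb R^n$, $0<\varepsilon<1$, and

$$F(v)=v+N(v),\qquad|N(v)-N(v')|\le\varepsilon|v-v'|.\tag{5.1}$$

For closed $D$, problem (2.1) is solved by the iteration $v\mapsto\pi_D(p-N(v))$, where $\pi_D$ is the projection. This iteration contracts with ratio $\varepsilon$ in every dimension.

**Definition 2.** *A rule of accuracy $\delta$ and cost $Q$ consists of a choice of a saddle function $H_F$ for each operator (5.1), together with one randomized algorithm. For any $F$, $v$, and $w$, the algorithm queries at most $Q$ values of $F$ and, with probability at least $3/4$, returns $H_F(v,w)$ with error at most $\delta|w-v|^2$. The least cost of a rule is denoted by $Q(n,\varepsilon,\delta)$.*

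The queries may be adaptive and arbitrarily far from $v$ and $w$. Only queries are counted. Below, $c$ and $C$ denote positive absolute constants, and $h=w-v$.

We first construct a rule. The idea is to replace the global extremum in a Fitzpatrick-type function [3] by an exponential Gaussian mean, as is done for Moreau envelopes in [8]. The width of the Gaussian is then matched to $|h|$ by a Whitney partition of unity.

Let $0<\tau\le1$ be a constant to be fixed below, and assume $\varepsilon\le\varepsilon_0=\tau/4$. Let $\zeta$ be a standard Gaussian vector. For $r>0$ put $\sigma=\tau r/(\varepsilon\sqrt n)$ and

$$\begin{aligned}G_r(v,y)&=\tau\sigma^2\ln\mathbb E\exp\frac{|y-N(v+\sigma\zeta)|^2}{2\tau^2\sigma^2},\\U_r(v,w)&=\max_y\{\langle y,h\rangle-G_r(v,y)\}.\end{aligned}\tag{5.2}$$

Fix a smooth function $\phi\ge0$ supported in $[1/2,2]$ with $\sum_{j\in\mathbb Z}\phi(2^{-j}s)=1$ for $s>0$. Put $U(v,v)=0$ and

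$$U(v,w)=\sum_j\phi(2^{-j}|h|)\,U_{2^j}(v,w),\qquad S(v,w)=\tfrac12|w|^2-\tfrac12|v|^2+U(v,w).\tag{5.3}$$

**Lemma 2.** *For a sufficiently small absolute constant $\tau$, formulas (5.3) and (2.4) define a saddle function of $F$.*

**Proof.** Write $\bar y=y-N(v)$. By (5.1),

$$\tfrac12|\bar y|^2-\varepsilon^2\sigma^2|\zeta|^2\le|y-N(v+\sigma\zeta)|^2\le2|\bar y|^2+2\varepsilon^2\sigma^2|\zeta|^2.$$

Jensen's inequality and the bound $\ln\mathbb Ee^{s|\zeta|^2}\le2ns$, valid for $0\le s\le1/4$, give

$$\frac{|\bar y|^2}{4\tau}-\frac{\tau r^2}2\le G_r(v,y)\le\frac{|\bar y|^2}\tau+2\tau r^2.\tag{5.4}$$

Consequently,

$$|U_r-\langle N(v),h\rangle|\le\tau|h|^2+2\tau r^2,\qquad|U-\langle N(v),h\rangle|\le9\tau|h|^2.\tag{5.5}$$

Express the mean in (5.2) as an integral over $u=v+\sigma\zeta$ and expand the squares. This gives

$$G_r(v,y)=\frac{|y|^2}{2\tau}-\frac\tau2|v|^2+\Gamma_r(v,y).$$

Here $\Gamma_r$ is a positive multiple of the logarithm of an integral of exponentials of affine functions of $(v,y)$, and is therefore convex. It follows that

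$$U_r(v,w)-\tau|v|^2=\max_y\Bigl\{\langle y,w\rangle-\frac{|y+\tau v|^2}{2\tau}-\Gamma_r(v,y)\Bigr\}$$

is concave in $v$ and convex in $w$.

Next we estimate the effect of the partition of unity. Fix $v\ne w$, and for $|u|\le|h|/2$ put

$$\phi_j(u)=\phi(2^{-j}|h-u|),\qquad D_j(u)=U_{2^j}(v+u,w)-\langle N(v),h-u\rangle.$$

Only indices with $|h|/4\le2^j\le3|h|$ matter, and there are at most four of them. For these indices (5.5) gives $|D_j|\le21\tau|h|^2$. Since $D_j-\tau|u|^2$ is concave, $D_j$ is $C\tau|h|$-Lipschitz on the ball $|u|\le|h|/4$. The first and second derivatives of $\phi_j$ have norms at most $C/|h|$ and $C/|h|^2$.

With the notation $\Delta f=f(u)+f(-u)-2f(0)$, we have

$$\Delta(\phi_jD_j)=\phi_j(0)\Delta D_j+D_j(0)\Delta\phi_j+\sum_\pm\bigl(\phi_j(\pm u)-\phi_j(0)\bigr)\bigl(D_j(\pm u)-D_j(0)\bigr).$$

Summing over $j$, we find for small $u$ that

$$U(v+u,w)+U(v-u,w)-2U(v,w)\le C_1\tau|u|^2,$$

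where $C_1\ge19$ is absolute and independent of $\tau$. For $v=w$ this inequality follows directly from (5.1) and (5.5). The same argument, applied to the convex functions $U_{2^j}(v,w+u)-\langle N(v),h+u\rangle$, bounds the second differences in $w$ from below by $-C_1\tau|u|^2$.

Take $\tau=1/C_1$. Then $S$ is continuous in each variable, and at every point its small second differences are nonpositive in $v$ and nonnegative in $w$. Hence $S$ is concave-convex. It vanishes on the diagonal, where by (5.5) its partial gradients are $-F$ and $F$. This gives (2.3). $\square$

We now estimate the cost of this rule and show that no other choice of saddle functions improves the order of the exponent.

**Theorem 1.** *There are absolute constants $c,C,\varepsilon_0>0$ such that, for $n\ge1$, $0<\varepsilon\le\varepsilon_0$, and $0<\delta\le10^{-4}\varepsilon^2$,*

$$c\,\varepsilon^2e^{cn\varepsilon^4}\le Q(n,\varepsilon,\delta)\le Cn\delta^{-3}e^{Cn\varepsilon^4}.$$

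*The upper bound holds for all $0<\delta\le1$. In particular, for $\varepsilon=\varepsilon(n)\le\varepsilon_0$ the cost is polynomial in $n$ and $1/\delta$ if and only if $\varepsilon=O((\ln n/n)^{1/4})$.*

**Proof.** *Upper bound.* Enlarging $\varepsilon$ if necessary, we may assume $n\varepsilon^2\ge\varepsilon_0^2$. By (5.3) and (2.4), it suffices to find at most six values $U_r(v,w)$, $U_r(w,v)$ with $|h|/2\le r\le2|h|$, each to within $\delta r^2/4$.

Consider $U_r(v,w)$. By (5.4), the maximum in (5.2) is attained in the ball $|\bar y|\le10\tau r$. The function $G_r(v,\cdot)$ is convex and is bounded in absolute value by $Cr^2$ on the doubled ball, so it is $Cr$-Lipschitz on the ball itself. We may therefore maximize over a net of at most $(C/\delta)^n$ points, at a loss of $\delta r^2/8$. Since $\tau\sigma^2\le Cr^2$, it remains to estimate the mean in (5.2) at every net point with relative error $c\delta$.

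This mean is $\mathbb Ee^{\theta X^2}$, where

$$\theta=\frac{\varepsilon^2}{2\tau^2}\le\frac1{32},\qquad X=\frac{|y-N(v+\sigma\zeta)|}{\varepsilon\sigma}.$$

The variable $X$ is a $1$-Lipschitz function of $\zeta$, and $\bar X=\mathbb EX\le11\sqrt n$. For $Y=X-\bar X$, Gaussian concentration [9, Theorem 5.5] states that $\mathbb Ee^{sY}\le e^{s^2/2}$ for all real $s$. Averaging over a Gaussian $s$ gives $\mathbb Ee^{\lambda Y^2}\le(1-2\lambda)^{-1/2}$ for $0\le\lambda<1/2$. By the Jensen and Cauchy–Schwarz inequalities,

$$\frac{\mathbb Ee^{2\theta X^2}}{(\mathbb Ee^{\theta X^2})^2}\le\mathbb Ee^{4\theta\bar XY+2\theta Y^2}\le e^{16\theta^2\bar X^2}(1-8\theta)^{-1/4}\le2e^{Cn\varepsilon^4}.$$

By Chebyshev's inequality, an average of $C\delta^{-2}e^{Cn\varepsilon^4}$ samples has the required relative error with probability at least $3/4$. The median of $Cn\ln(2/\delta)$ independent averages has it at all net points simultaneously, with probability at least $23/24$. The same values $N(v+\sigma\zeta)$ serve for every $y$. This proves the upper bound.

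*Lower bound.* We hide a change of the operator outside thin slabs. Kornowski and Shamir [10] used this device against local smoothing procedures. Here no locality is assumed, and the slabs are combined with concavity in one variable and convexity in the other.

Take any rule of cost $Q$, and put $V_F(v,w)=H_F(v,w)-\frac12|w|^2+\frac12|v|^2$. By (2.3),

$$\langle N(v),h\rangle-\tfrac12|h|^2\le V_F(v,w)\le\langle N(w),h\rangle+\tfrac12|h|^2.\tag{5.6}$$

Fix a unit vector $e$, and let $J=\lceil400/\varepsilon^2\rceil$ and $d=10/(\varepsilon J)$. Introduce the perturbations

$$N_{z,j}(x)=\frac\varepsilon5\,(jd-|x-z|)_+\,e,\qquad z\in\mathbb R^n,\quad j=0,\dots,J.$$

Let $R_j(z)$ be the value $V_F(z,z+e)$ for $F=I+N_{z,j}$. By (5.6),

$$|R_j(z)-2j/J|\le\tfrac12,\qquad\text{hence}\qquad R_J(z)-R_0(z)\ge1.\tag{5.7}$$

We shall show that $R_{j+1}-R_j$ is too small on average unless $Q$ is large.

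Fix $j<J$, a point $z$, and a vector $a\in\{\pm n^{-1/2}\}^n$. For $i\in\mathbb Z$ put $z_i=z+ida$. Let $j_i=j$ for even $i$ and $j_i=j+1$ for odd $i$. Let $\chi$ equal $1$ on $[-1/4,1/4]$, vanish outside $[-3/4,3/4]$, and be linear in between. Define

$$N(x)=\sum_i\chi\bigl(\langle x-z_i,a\rangle/d\bigr)N_{z_i,j_i}(x),\qquad F=I+N.\tag{5.8}$$

The weights sum to one, and neighboring perturbations differ by at most $2\varepsilon d/5$. Thus the Lipschitz constant of $N$ is at most $\varepsilon/5+(2/d)(2\varepsilon d/5)=\varepsilon$. Furthermore,

$$N(x)=N_{z_i,j_i}(x)\qquad\text{whenever}\qquad|\langle x-z_i,a\rangle|\le\frac{|x-z_i|}{8J}.\tag{5.9}$$

Indeed, if such a point has $|x-z_i|\le2Jd$, then the $i$th weight equals one. Otherwise its distance from the line $z+\mathbb Ra$ exceeds $Jd$, and both sides vanish.

For the operator (5.8) put $V_{i,k}=V_F(z_i,z_k+e)$. Concavity and convexity of $H_F$ give

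$$V_{-1,0}+V_{1,0}-2V_{0,0}\le d^2,\qquad V_{1,0}+V_{1,2}-2V_{1,1}\ge-d^2.$$

Subtracting, we obtain

$$V_{1,1}-V_{0,0}\le d^2+\tfrac12(V_{1,2}-V_{-1,0}).\tag{5.10}$$

Now choose $a$ uniformly, and choose $z$ independently and uniformly from $(d/\sqrt n)\{1,\dots,M\}^n$. For $i=1,2$, the total variation distance between the laws of $(z_i,a)$ and $(z,a)$ is $o(1)$ as $M\to\infty$. All the quantities in (5.10) are uniformly bounded by (5.6). The shift $z\mapsto z+2da$ leaves the operator (5.8) unchanged and turns $V_{-1,0}$ into $V_{1,2}$. Therefore

$$\mathbb E(V_{1,1}-V_{0,0})\le d^2+o(1).\tag{5.11}$$

Call $a$ *exposed at* $(y,k)$ if the algorithm, run on the points $y,y+e$ and the operator $I+N_{y,k}$, has probability at least $1/4$ of querying some $x$ with $|\langle x-y,a\rangle|>|x-y|/(8J)$. For fixed $(y,k)$ this run does not depend on $a$. By the Hoeffding and Markov inequalities, the fraction of exposed vectors is at most

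$$\rho=8Q\exp\bigl(-n/(128J^2)\bigr).$$

Suppose that $a$ is not exposed at $(z_i,j_i)$. Run the algorithm on the points $z_i,z_i+e$ for the operators (5.8) and $I+N_{z_i,j_i}$, with the same random choices. By (5.9), with positive probability the runs coincide and both answers are correct. Hence $|V_{i,i}-R_{j_i}(z_i)|\le2\delta$. For exposed $a$ this difference is at most $2$, by (5.6). Thus (5.11) implies

$$\mathbb ER_{j+1}(z)-\mathbb ER_j(z)\le d^2+4\delta+4\rho+o(1).$$

Sum over $j$, use (5.7), and let $M\to\infty$. The result is $1\le J(d^2+4\delta+4\rho)$. Since $400\le J\varepsilon^2\le401$, we have $Jd^2\le1/4$ and $4J\delta\le1/4$. Hence $\rho\ge1/(8J)$, that is,

$$Q\ge\frac1{64J}\exp\frac n{128J^2}.$$

This is the required bound. $\square$

## 6. EXPLICITLY GIVEN PROBLEMS

Theorem 1 treats $F$ as a black box and requires all answers to refer to one saddle function. We now remove both restrictions, at the price of a larger, but fixed, condition number.

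Define the problem $\mathcal S(d_0,\mu_0,L_0,\delta_0)$ as follows. The input consists of a rational box $\Omega$ of any dimension and of diameter at most $9$, rational points $v,w\in\Omega$, and a polynomial operator $F$ of degree at most $d_0$ with rational coefficients. It is promised that $F$ is $\mu_0$-strongly monotone and $L_0$-Lipschitz on $\Omega$. The output must lie within $\delta_0$ of $H(v,w)$ for *at least one* saddle function $H$ of $F$.

We use the PCP theorem in the form given by Feige [11, Section 2.1]. There exist a rational $\gamma\in(0,1)$ and a polynomial-time transformation of Boolean formulas into conjunctive normal forms with the following properties. Every clause contains three distinct variables, and every variable occurs in exactly five clauses. Satisfiable formulas remain satisfiable. If the original formula is unsatisfiable, no assignment satisfies more than a fraction $1-\gamma$ of the new clauses.

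**Theorem 2.** *There exist positive constants $d_0,\mu_0,L_0,\delta_0$ such that $\mathcal S(d_0,\mu_0,L_0,\delta_0)$ is solvable in deterministic polynomial time if and only if $\mathrm P=\mathrm{NP}$.*

**Proof.** Suppose that $\mathrm P=\mathrm{NP}$. Take a rational box for the set $P$ in (3.1), and replace both boxes by sufficiently fine grids whose points have polynomial bit length. The resulting max–min is computable in polynomial time, because the polynomial hierarchy collapses to P. Formula (2.4) gives the answer.

For the converse, consider a transformed formula with $k$ variables and $5k/3$ clauses. Put $m=\lceil\sqrt k\rceil$. Let $q(\xi)$ be the expected fraction of satisfied clauses when the variables are independent and the $i$th is true with probability $\sin^2(\pi m\xi_i/2)$.

The function $q$ is even and takes values in $[0,1]$. Since $|\partial_iq|\le3\pi m/(2k)$, it is $10$-Lipschitz. If the formula is satisfiable, then $q(\xi)=1$ for some $\xi\in\{0,1/m\}^k$, and $|\xi|\le1$. Otherwise $q\le1-\gamma$ everywhere.

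Given two formulas, construct $q_1$ and $q_2$ in this way. Form the operator (4.2), with $\ell=10$, on the box

$$\Omega=[-1,1]\times[-3/m_1,3/m_1]^{k_1}\times[-3/m_2,3/m_2]^{k_2}.\tag{6.1}$$

This box has diameter less than $9$ and contains the points $u_\pm$ of Lemma 1. The numbers $\beta$, $K$, and $\eta$ are absolute constants.

We next make the operator polynomial. In the variables $x=ma\in[-3,3]^k$ and $s\in[\eta,2+\eta]$, each of $T_1,T_2$ has the form

$$\frac K{m^2}\sum_{i=1}^kf_0(s,x_i)+\frac3{5k}\sum_{\text{clauses }\mathcal C}f_{\mathcal C}(s,x_{\mathcal C}).\tag{6.2}$$

Here $f_0(s,x_i)=x_i^2/s$, and $x_{\mathcal C}$ is the triple of variables of the clause. Each $f_{\mathcal C}$ is one of eight fixed smooth functions, according to the signs of the literals.

Suppose that the summands of an expression (6.2), and their first partial derivatives, are bounded by $\omega$. Then the expression and its $s$-derivative are bounded by $(K+1)\omega$, and each $a_i$-derivative is bounded by $(K+6)\omega/\sqrt k$. Its supremum norm and its Lipschitz constant in $(s,a)$ are therefore at most $(2K+7)\omega$, independently of $k$. In particular, $F$ has an absolute Lipschitz constant on $\Omega$.

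Approximate the nine fixed functions in the $C^1$ norm by polynomials with rational coefficients, once and for all. By the same estimate, we can arrange that the first component of $F$ changes by at most $\beta/2$, both in supremum norm and in Lipschitz seminorm. The resulting operator $\widetilde F$ has degree at most $d_0$ and Lipschitz constant at most $L_0$, both absolute. It can be written down in polynomial time.

Put $\mu_0=\beta/2$ and $\delta_0=\gamma/2$, and suppose that exactly one of the two formulas is satisfiable. By Lemma 1(a), $\widetilde F$ is $\mu_0$-strongly monotone. The scalar products in Lemma 1(b), (c) change by at most $\beta$. As in (4.3), every saddle function of $\widetilde F$ has $H(v^0,w^0)\ge\gamma-\beta$ if the first formula is satisfiable, and $H(v^0,w^0)\le-\gamma+\beta$ if the second is. The sign of any correct output thus identifies the satisfiable formula.

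We finish with Selman's self-reduction argument [12]. Take a polynomial-time algorithm for $\mathcal S$, and stop it at its time bound on inputs that violate the promise. Given a formula, substitute each of the two truth values for its first variable, and apply the construction to the two resulting formulas. Keep the first if the output is positive, and the second otherwise.

If exactly one of them is satisfiable, we keep that one. If both are, the promise may fail, but either choice is good. Repeating this step for all variables produces a satisfying assignment whenever one exists. Checking the assignment decides satisfiability, so $\mathrm P=\mathrm{NP}$. $\square$

By (4.1), degree two is easy. We do not determine the least degree at which hardness begins.

Theorem 2 leaves the possibility that a simple saddle function always exists and is merely hard to discover. The next theorem addresses this possibility. It parallels Mundici's connection between the size of Craig interpolants and the circuit complexity of $\mathrm{NP}\cap\mathrm{coNP}$ [13].

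**Theorem 3.** *Let $A_1$ and $A_2$ be disjoint languages in NP. There exist operators $F_n$ on boxes $[0,1]^n\times\Omega_n$ that are uniformly computable in polynomial time, are $\frac1{60}$-strongly monotone, and have dimensions and Lipschitz constants polynomial in $n$, with the following property. For every saddle function $H$ of $F_n$ and every $x\in\{0,1\}^n$, the number $H((x,v^0),(x,w^0))$ is at least $1$ if $x\in A_1$, and at most $-1$ if $x\in A_2$.*

**Proof.** Let $W_i\subseteq\{0,1\}^n\times\{0,1\}^k$ be the set of input–witness pairs accepted by a verifier for $A_i$, where $k$ is polynomial in $n$. Put $m=\lceil\sqrt k\rceil$ and $\hat\xi=m(|\xi_1|,\dots,|\xi_k|)$. Define

$$q_i(x,\xi)=\bigl(1-2\operatorname{dist}_\infty((x,\hat\xi),W_i)\bigr)_+,$$

with $q_i=0$ if $W_i$ is empty. Only the Boolean vector nearest to $(x,\hat\xi)$ can contribute, so $q_i$ is computable in polynomial time. It is even and $2m$-Lipschitz in $\xi$, and $2$-Lipschitz in $x$. Since the languages are disjoint, for each $x\in[0,1]^n$ at least one of the functions $q_i(x,\cdot)$ vanishes identically.

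Let $F^x$ be the operator (4.2) for these functions, with $\gamma=1$ and $\ell=2m$, on the box $\Omega_n$ given by (6.1). By Lemma 1(a), it is strongly monotone with $\beta=1/30$. Only its first component depends on $x$, and this dependence is $8$-Lipschitz. Put

$$F_n(x,v)=\bigl((32/\beta+\beta)x,\ F^x(v)\bigr).$$

The inequality $8|t-t'|\,|x-x'|\le\frac\beta2|t-t'|^2+\frac{32}\beta|x-x'|^2$ shows that $F_n$ is $\beta/2$-strongly monotone. Its Lipschitz constant is polynomial in $n$, because $\ell$, $K$, and $1/\eta$ are.

Restrict a saddle function of $F_n$ to pairs of points with the same fixed $x$. The restriction is a saddle function of $F^x$. The claim now follows from (4.3) and its counterpart for case (c). $\square$

For example, let $A_1$ consist of the pairs of integers $(M,b)$ such that $M$ has a divisor in $[2,b]$, and let $A_2$ be its complement. Both languages are in NP, with the prime factorization as a witness. If any sequence of saddle functions of the corresponding $F_n$ could be evaluated to within $1/2$ by Boolean circuits of polynomial size, then integers could be factored by such circuits.

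## 7. ECONOMIC INTERPRETATION

In the model of [1, Section 6], a planner announces $v$, production responds with $w$, and the market sets prices. A saddle function can be read as a contract under which production pays the planner $H(v,w)$. By Property 1, this one contract turns their partial conflict into a zero-sum game whose symmetric solutions are the original equilibria, for all prices and all convex resource constraints.

Such a contract exists, but a single payment under it can be much harder to calculate than the equilibrium. The operator (4.2) shows why. When monotone, it describes a two-person game in which the first participant chooses the number $t$. The second chooses $(a,b)$ at the cost $\frac12(K+\beta)(|a|^2+|b|^2)$, which does not depend on $t$. At any prices, the equilibrium on the box is found by one projection and a one-dimensional search.

Concavity, however, forces the payment at the plan $v^0$ to be at least the average payment over every lottery of plans with mean $v^0$. The contract must therefore take account of distant plans, and by (4.3) these can encode a combinatorial search. The forecast method of [1] uses $F$ only along its own trajectory and does not incur this cost.
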